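# Learning Sparse Parities and Monomials in the Presence of Noise Reduces to Noise-Free Learning of DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

The computational price of noise in learning is investigated by means of reductions. Suppose that DNF formulas can be PAC-learned in polynomial time from *noise-free* examples, under every distribution and with arbitrary hypotheses. It is shown that parities of $d$ out of $n$ variables can then be learned *agnostically*, that is, under every distribution and with arbitrary label noise. For excess error $\varepsilon$, the running time is $C(d,\varepsilon)\cdot n^{O(\log\log d+\log(1/\varepsilon))}$. All known algorithms take time $n^{\Omega(d)}$, even for uniform examples with constant classification noise.

Under the same assumption and for fixed $\varepsilon$, monomials of arbitrary length are agnostically learnable in polynomial time. Juntas computed by constant-depth circuits of size $\mathrm{poly}(d)$ with parity gates are agnostically learnable in time $C(d)\cdot n^{\mathrm{polylog}\,d}$. For uniform examples, parities are exactly learnable under constant classification noise and product attribute noise with rates at most $p\le 1/4$ in time $C(d)\cdot n^{O(pd+\log\log d)}$.

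As a consequence, DNF is not learnable in polynomial time unless the exponent of learning noisy $d$-parities is $O(\log\log d)$.

**Keywords:** noise-tolerant learning, agnostic learning, juntas, parity functions, DNF formulas

## 1 Introduction

An algorithm designed for reliable data may be derailed by a single wrong label. Can it nevertheless be used as a black box to learn from data in which a constant fraction of the labels is wrong? As far as sample complexity is concerned, it can (see Hopkins, Kane, Lovett, and Mahajan [19]). However, the generic reductions enumerate labelings or error patterns, which takes time exponential in the number of examples (see also Bhattacharyya, Gadekar, and Rajgopal [8]).

For *$d$-juntas*, the concepts that depend on at most $d$ out of $n$ attributes, Arpe [6] asked whether noisy learning can be as efficient as noise-free learning. He showed that the Fourier half of the algorithm of Mossel, O'Donnell, and Servedio [24] survives attribute and classification noise, and he identified noisy parities as the obstacle for the other half. This obstacle is still in place. Valiant [27] learns noisy $d$-parities in time roughly $n^{\omega d/3}$, where $\omega$ is the matrix multiplication exponent, and no $n^{o(d)}$ algorithm is known.

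The classical reductions in this area lead *to* noisy problems. Feldman, Gopalan, Khot, and Ponnuswami [17] reduce uniform-distribution learning of juntas and DNF to noisy parities. Kearns, Schapire, and Sellie [21] reduce distribution-free learning of DNF to agnostic learning of monomials.

Our main contribution is a reduction in the opposite direction, from noisy problems to a noise-free one. Assume that DNF is learnable in polynomial time from noise-free examples under every distribution. We prove that parities of at most $d$ variables are then agnostically learnable, under every distribution and with any fixed excess error, in time
$$C(d)\cdot n^{O(\log\log d)}$$
(Theorem 4.1). Here $C(d)$ denotes a factor independent of $n$. The assumption has several further consequences.

- The same bound holds for all $d$-juntas of bounded Fourier $\ell_1$-norm.
- Juntas computed by constant-depth circuits of size $\mathrm{poly}(d)$ with parity gates are agnostically learnable with exponent $\mathrm{polylog}\,d$ (Corollary 4.5).
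- Under the uniform distribution, a junta whose relevant variables all occur in large Fourier coefficients is exactly learnable under known attribute and classification noise. Apart from a $\log\log d$ term, the exponent is logarithmic in the inverse size of the noisy coefficients (Theorem 4.7). In [6], the exponent is their level.
- Monomials of any length are agnostically learnable with excess error $\varepsilon$ in time $n^{O(1/\varepsilon^2)}$ (Theorem 5.1). For constant $\varepsilon$, this reverses the direction of the reduction in [21].

Our results can also be read as lower bounds. Hardness of DNF learning has been derived from the following assumptions:

- planted non-expanding sets together with local generators (Applebaum, Barak, and Wigderson [4]);
- hardness of refuting random $k$-SAT (Daniely and Shalev-Shwartz [13]);
- local generators of polynomial stretch (Daniely and Vardi [14]);
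- hardness of noisy linear systems with sparse *equations* (Applebaum, Bui, Couteau, and Melissaris [5]);
- subexponential hardness of learning with errors (Vardi [28]).

We obtain it from the uniform-distribution problem with a sparse *target* and constant noise. The exponent of this problem is believed to be linear in $d$, and we only need that it is not $O(\log\log d)$. The conclusion already holds for formulas of bounded width (Corollary 4.8). As far as we know, no such reduction from noisy sparse parities or from agnostic monomials has been published.

To see where the difficulty lies, pack $m$ noisy examples into one block and multiply all their labels by a random sign. A majority vote on the target parity recovers the sign with error probability $2^{-\Theta(m)}$, so blocks are almost noise-free examples of a new concept. Daniely [12] uses grouping of this kind to lower noise rates. But the obvious DNF for the vote has $2^{\Theta(dm)}$ terms. A learner may ask for polynomially many examples in this size, and then it does meet errors. We need a formula whose size is an *arbitrarily small power* of the inverse error probability. We may introduce new variables, but each may read only a few attributes, since a variable that reads $t$ attributes has to be provided for all $n^t$ choices.

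Two observations give such a formula. Firstly, the number of errors that a parity makes on a set of examples is, *modulo $2^t$*, a sum of terms that read only $t$ attributes each. This identity is familiar from divisible codes (Ward [29]) and nonclassical polynomials (see Bhowmick and Lovett [9]). We cut a block into chunks of $\Theta(2^t)$ examples and let the formula guess one carry per chunk. A carry has only $O(t\log d)$ bits, a tiny fraction of the chunk length already for some $t=O(\log\log d)$. Secondly, all guesses can be checked by a single Euclidean norm, which splits into pairwise inner products. This device goes back to Behrend [7]. It was used for communication protocols by Chandra, Furst, and Lipton [11] and, together with guessed carries, by Abboud, Lewi, and Williams [1]. The new step is the combination of the two observations into a certificate that is much shorter than the block.

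The remaining ingredients are standard: a hybrid argument as in Vadhan [26] and Kothari and Livni [22], and agnostic boosting as in Feldman [16] and Kalai and Kanade [20]. We include their proofs.

Section 2 fixes notation and the learning models. Section 3 gives the general reduction. We treat parities and juntas in Section 4 and monomials in Section 5.

## 2 Preliminaries

A *concept* is a function $f:\{0,1\}^n\to\{-1,+1\}$. For $I\subseteq[n]$, let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. For real-valued $f$, let $\hat f(I)=\mathbb E[f(x)\chi_I(x)]$ with $x$ uniform. If $\hat f(I)\ne0$, then all variables $x_i$ with $i\in I$ are relevant to $f$. Logarithms written $\log$ are binary, and $\operatorname{sgn}0=1$.

We write $\mathrm{PAR}_d^n=\{\pm\chi_I: |I|\le d\}$. For $\Lambda\ge1$, let $\mathcal L_d^n(\Lambda)$ be the class of $d$-juntas with $\sum_I|\hat f(I)|\le\Lambda$. Thus $\mathrm{PAR}_d^n\subseteq\mathcal L_d^n(1)$.

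Let $Q$ be a distribution on *examples* $(x,y)\in\{0,1\}^n\times\{-1,+1\}$, and let $\operatorname{err}_Q(h)=\mathbb P_Q[h(x)\ne y]$. An algorithm *agnostically learns* a concept class with *excess error* $\varepsilon$ if the following holds for every $Q$. Given independent examples from $Q$, with probability at least $1-\delta$ it outputs a circuit $h$ such that
$$\operatorname{err}_Q(h)\le\operatorname{err}_Q(f)+\varepsilon\quad\text{for all $f$ in the class.}$$
This covers classification noise of rate $\eta<1/2$ under any distribution, since excess error $(1-2\eta)\varepsilon$ then means error at most $\varepsilon$ with respect to the target. We suppress factors $\mathrm{poly}(\log(1/\delta))$ in running times.

Let $\mathrm{DNF}_w^N$ be the class of monotone DNF formulas over $N$ variables that have at most $N$ terms with at most $w$ variables each. We allow $w=\infty$. A formula takes the value $+1$ if it is satisfied and $-1$ otherwise.

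**Definition 2.1** Let $c\ge1$. A *$(w,c)$-DNF learner* is an algorithm with the following property for some $N_0\ge2$. Let $N\ge N_0$, let $F\in\mathrm{DNF}_w^N$, and let $D$ be any distribution on $\{0,1\}^N$. Given examples $(v,F(v))$ with $v\sim D$, the algorithm runs for at most $N^c$ steps. With probability at least $0.9$, it outputs a circuit $h$ with $\mathbb P_{v\sim D}[h(v)\ne F(v)]\le0.1$.

A polynomial-time PAC learner for DNF yields an $(\infty,c)$-DNF learner for some constant $c$. A learner with running time $C(w)\cdot N^c$ is a $(w,c+1)$-DNF learner for every finite $w$. By adding dummy attributes, we always assume $n\ge N_0$.

In Section 4.4 we use the noise model of [6]. The oracle $EX_{P,\eta}(f)$ draws a uniform $x'\in\{0,1\}^n$ and an independent noise vector $a\sim P$. It returns $x=x'\oplus a$ together with a label $y$, which is $f(x')$ negated independently with probability $\eta$. The vector $x$ is uniform. With $p_I=\mathbb P_{a\sim P}[\chi_I(a)=-1]$, independence gives
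$$\mathbb E[y\chi_I(x)]=(1-2p_I)(1-2\eta)\hat f(I).\tag{1}$$

We use Hoeffding's bound in the following form. The average of $m$ independent variables with values in $[0,1]$ exceeds its mean by at least $\lambda$ with probability at most $e^{-2\lambda^2m}$, and likewise for the lower tail.

## 3 Learning from Blocks—The General Reduction

A *block* of length $m$ is a sequence $B=(x^u,y^u)_{u\in[m]}$ of examples. We write $-B$ for the block with all labels negated.

**Definition 3.1** Let $\mathcal C$ be a set of functions $\{0,1\}^n\to[-1,1]$, and let $\rho\in(0,1]$. A *$(w,c)$-encoding of $\mathcal C$ with gap $\rho$* is a map $\Phi$ from blocks of some length $m\ge1/\rho$ to $\{0,1\}^N$, where $N\ge\max\{m,n\}$, with the following properties.

(a) $\Phi$ is computable in time $N^{O(1)}$.

(b) For every distribution $Q$ such that $\mathbb E_Q[yf(x)]\ge\rho$ for some $f\in\mathcal C$, there is an $F\in\mathrm{DNF}_w^N$ with
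$$\mathbb P_{B\sim Q^m}\bigl[F(\Phi(B))=+1\text{ and }F(\Phi(-B))=-1\bigr]\ \ge\ 1-N^{-c}/100 .$$

We call $N$ the *size* of the encoding.

The map $\Phi$ must not depend on $f$ or $Q$. The formula $F$ may depend on both, since it only occurs in the analysis. For the rest of this section, we assume that such an encoding and a $(w,c)$-DNF learner are given.

**Lemma 3.2** *There is a procedure* `Weak` *that, given examples from $Q$, runs in time $N^{O(c)}$ and outputs a circuit for a function $g:\{0,1\}^n\to[-1,1]$. If $\mathbb E_Q[yf(x)]\ge\rho$ for some $f\in\mathcal C$, then $\mathbb E_Q[yg(x)]\ge1/(2m)$ with probability at least $1/(5m)$.*

**Proof.** Run the DNF learner on examples $(\Phi(sB),s)$, where $B\sim Q^m$ and $s$ is an independent uniform sign. Let $h$ be its output. If it has not output a circuit after $N^c$ steps, let $h=1$.

Suppose that $Q$ satisfies the assumption, and take $F$ from Definition 3.1. Each label $s$ differs from $F(\Phi(sB))$ with probability at most $N^{-c}/100$. Hence, with probability at least $0.99$, the run coincides with the run in which the same vectors are labeled by $F$. With probability at least $0.89$, we therefore obtain an $h$ with $\mathbb P[h(\Phi(sB))\ne s]\le0.11$. Such an $h$ satisfies
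$$\mathbb E[h(\Phi(B))]-\mathbb E[h(\Phi(-B))]\ \ge\ 1.56 .\tag{2}$$

Now pick $j\in[m]$ uniformly. Draw examples from $Q$ for all positions other than $j$, and negate the labels at the positions after $j$. Let $h^*(x,y)$ be the value of $h\circ\Phi$ when $(x,y)$ is inserted at position $j$. Output
$$g(x)=\tfrac12\bigl(h^*(x,+1)-h^*(x,-1)\bigr).$$
Then $yg(x)=\frac12(h^*(x,y)-h^*(x,-y))$.

Let $H_j$ be the expectation of $h\circ\Phi$ on a random block whose labels after position $j$ are negated. For fixed $j$, the mean of $\mathbb E_Q[yg(x)]$ is $(H_j-H_{j-1})/2$. Averaging over $j$ and using (2), its mean is at least $0.78/m$. Since it never exceeds $1$, it is at least $0.5/m$ with probability at least $0.28/m$. Finally, $0.89\cdot0.28>1/5$. □

The algorithm `Boost` in Fig. 1 applies `Weak` to the part of the label that has not been explained yet. For $\phi:\{0,1\}^n\to[-1,1]$, let $Q_\phi$ be the distribution obtained by drawing $(x,y)\sim Q$ and replacing $y$ by a random sign with mean $(y-\phi(x))/2$.

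```
Algorithm Boost

β ← 2^(−⌈log(3m)⌉),  R ← β^(−2) + 1,  φ ← 0
repeat at most R times
    run Weak on Q_φ independently ⌈5m·ln(2R/δ)⌉ times
    G ← the resulting functions together with −sgn φ
    estimate E_Q[(y − φ(x))·g(x)] to within β for all g ∈ G
    if some g ∈ G has an estimate ≥ 2β
        then φ ← φ + β·g, truncated to [−1,1]
        else output φ and stop
```
Figure 1: Algorithm `Boost`.

**Proposition 3.3** `Boost` *runs in time $N^{O(c)}$. With probability at least $1-\delta$, it outputs a function $\phi$ with the following properties.*

*(a) $\mathbb E_Q[(y-\phi(x))f(x)]<2\rho$ for all $f\in\mathcal C$.*

*(b) Let $\Lambda\ge1$, and let $f$ be a concept of the form $\sum_ia_if_i$ with $f_i\in\mathcal C$, $a_i\ge0$, and $\sum_ia_i\le\Lambda$. Then $\operatorname{err}_Q(\operatorname{sgn}\phi)\le\operatorname{err}_Q(f)+2\Lambda\rho$.*

**Proof.** By Hoeffding's bound, $\mathrm{poly}(m,\log(1/\delta))$ fresh examples per round make all estimates accurate with probability at least $1-\delta/2$.

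Suppose that (a) is violated in some round. Then some $f\in\mathcal C$ has correlation at least $\rho$ with the labels of $Q_\phi$. By Lemma 3.2, except with probability $\delta/(2R)$, some $g\in G$ satisfies $\mathbb E_Q[(y-\phi)g]\ge1/m\ge3\beta$, and the algorithm does not stop. From now on, assume that none of these failure events occurs.

Every update uses a $g$ with $\mathbb E_Q[(y-\phi)g]\ge\beta$, so
$$\mathbb E_Q[(y-\phi-\beta g)^2]\le\mathbb E_Q[(y-\phi)^2]-\beta^2 .$$
Truncation can only decrease the left-hand side. As the initial value is $1$, the algorithm stops within $R$ rounds, and (a) holds at that point. Since $R=O(m^2)$ and $m\le N$, the running time is $N^{O(c)}$.

Let $h=\operatorname{sgn}\phi$. The candidate $-h$ was rejected in the last round, so $\mathbb E_Q[(y-\phi)h]>-3\beta\ge-\rho$. For $f$ as in (b), it follows with (a) that
$$\mathbb E_Q[yh]\ \ge\ \mathbb E_Q|\phi|-\rho\ \ge\ \mathbb E_Q[\phi f]-\rho\ \ge\ \mathbb E_Q[yf]-(2\Lambda+1)\rho .$$
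Since $\operatorname{err}_Q(h)=(1-\mathbb E_Q[yh])/2$, this proves (b). □

## 4 Learning Parities and Juntas

For $c,d\ge1$ and $\rho\in(0,1]$, define
$$t(c,d,\rho)=\bigl\lceil 2\log\bigl(256\,c\,\rho^{-3}\log(d+1)\bigr)\bigr\rceil .\tag{3}$$
For fixed $c$ and $d\ge 4$, this is $O(\log\log d+\log(1/\rho))$. Our main result is the following.

**Theorem 4.1** *Let $\varepsilon\in(0,1]$, $\Lambda\ge1$, and $t=t(c,d,\varepsilon/(2\Lambda))$. If there is a $(w,c)$-DNF learner with $w\ge2(d+1)^{2t}$, then $\mathcal L_d^n(\Lambda)$ is agnostically learnable with excess error $\varepsilon$ in time*
$$\Bigl(n^{t}\cdot2^{(d+1)^{5t}}\Bigr)^{O(c)},\tag{4}$$
*where the implied constant is absolute.*

Before we prove the theorem, we construct an encoding of $\mathrm{PAR}_d^n$ with a given gap $\rho$. Let $t=t(c,d,\rho)$, so that $t\ge16$. We set
$$q=2^t,\qquad r=(d+1)^t,\qquad b=\lfloor\rho q/8\rfloor,\qquad \ell=r^4+\Bigl\lceil\frac{4\log(n+2)}{\log(d+1)}\Bigr\rceil,\qquad m=\ell b .$$
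A block of length $m$ is divided into $\ell$ *chunks* of $b$ examples each.

### 4.1 Counting Errors Modulo a Power of Two

We extend each example $(x,y)$ by two bits. The bit $x_0$ is defined by $y=(-1)^{x_0}$, and $x_{n+1}=1-x_0$.

Call a set $J\subseteq\{0,\dots,n+1\}$ *small* if $1\le|J|\le t$. For a block $B$ and a small set $J$, define the vector $V_J\in\{0,\dots,q-1\}^\ell$ by
$$V_J[a]=\Bigl((-2)^{|J|-1}\sum_{u\text{ in chunk }a}\ \prod_{i\in J}x_i^u\Bigr)\bmod q .$$
There are at most $(n+2)^t$ such vectors, and they do not depend on the target.

Now fix $f=\sigma\chi_I\in\mathrm{PAR}_d^n$. Let $K=I\cup\{0\}$ if $\sigma=+1$, and let $K=I\cup\{n+1\}$ otherwise. Then $f(x)\ne y$ if and only if $\bigoplus_{i\in K}x_i=1$.

Let $\mathcal K$ be the family of small subsets of $K$. Each of them is the image of a map $[t]\to K$, so $|\mathcal K|\le r$. Let $W[a]$ be the number of examples in chunk $a$ on which $f$ errs, and put
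$$V=\sum_{J\in\mathcal K}V_J\in\mathbb Z^\ell .$$

**Lemma 4.2** *There is a vector $z^*\in\{0,\dots,r-1\}^\ell$ with $V=W+qz^*$.*

**Proof.** Expanding $1-2\bigoplus_{i\in K}x_i=\prod_{i\in K}(1-2x_i)$ gives the integer identity
$$\bigoplus_{i\in K}x_i=\sum_{\emptyset\ne J\subseteq K}(-2)^{|J|-1}\prod_{i\in J}x_i .$$
The terms with $|J|>t$ are divisible by $q$. Summing over chunk $a$, we obtain $V[a]\equiv W[a]\pmod q$. The claim follows from $0\le W[a]\le b<q$ and $0\le V[a]<rq$. □

### 4.2 Guessing the Carries

We call $z^*$ the vector of *carries*. The formula will guess it. The next lemma provides a test in which a wrong guess is never an advantage. For $z\in\{0,\dots,r-1\}^\ell$, put
$$v_z=\tfrac q4\cdot\mathbf 1-qz,$$
where $\mathbf 1$ is the all-ones vector, and let $\theta=\ell q^2/16+qm/4$. Let $e(B)=\sum_aW[a]$ be the total number of errors of $f$ on $B$. Norms and inner products in this subsection are the standard Euclidean ones.

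**Lemma 4.3** *(a) If $e(B)\le(\frac12-\frac\rho4)m$, then $\|V+v_z\|^2\le\theta$ for some $z$.*

*(b) If $e(B)>m/2$, then $\|V+v_z\|^2>\theta$ for all $z$.*

**Proof.** By Lemma 4.2, we have $V+v_z=W+\frac q4\mathbf 1+q(z^*-z)$. Every coordinate of $W+\frac q4\mathbf 1$ lies in $[0,q/2]$, so it has the least absolute value in its residue class modulo $q$. Hence the minimum over $z$ is attained at $z^*$, and
$$\min_z\|V+v_z\|^2=\bigl\|W+\tfrac q4\mathbf 1\bigr\|^2=\frac{\ell q^2}{16}+\frac q2\,e(B)+\|W\|^2 .$$
This gives (b). For (a), note that $\|W\|^2\le\ell b^2=bm\le\rho qm/8$ and that $\frac q2e(B)\le qm/4-\rho qm/8$. □

The vector $V$ depends on all relevant attributes. Its squared distance from $-v_z$, however, splits into numbers that depend on at most $2t$ attributes each:
$$\|V+v_z\|^2=\sum_{J,J'\in\mathcal K}\langle V_J,V_{J'}\rangle+2\sum_{J\in\mathcal K}\langle V_J,v_z\rangle+\|v_z\|^2 .\tag{5}$$
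The number of summands does not grow with $\ell$, so the formula can afford to guess all of them as well.

**Proposition 4.4** *$\mathrm{PAR}_d^n$ has a $(2r^2,c)$-encoding with gap $\rho$ and size $N=r^{2\ell}\le 2^{r^5}(n+2)^{8t}$.*

**Proof.** Let $A=\ell q^2r$. For all small $J,J'$ and all $z$, the inner products $\langle V_J,V_{J'}\rangle$ and $\langle V_J,v_z\rangle$ are integers of absolute value less than $A$. Let $\Phi(B)$ list the truth values of all statements
$$\langle V_J,V_{J'}\rangle=k\qquad\text{and}\qquad\langle V_J,v_z\rangle=k,$$
where $J,J'$ range over all small sets, $z$ ranges over $\{0,\dots,r-1\}^\ell$, and $k$ over the integers with $|k|<A$. The list is padded with zeros to length $N$.

*The formula.* Let $f\in\mathrm{PAR}_d^n$. Consider a vector $z$ together with an assignment of integers in $(-A,A)$ to the inner products in (5), such that the right-hand side of (5) becomes at most $\theta$. For every such choice, $F$ has one term, which states that the inner products take the assigned values. Thus $F(\Phi(B))=+1$ if and only if $\|V+v_z\|^2\le\theta$ for some $z$. The formula is monotone, and its terms have at most $r^2+r\le2r^2$ variables.

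*Size.* There are at most $r^\ell(2A)^{2r^2}$ terms and at most $(n+2)^{2t}r^\ell\cdot2A$ statements. By the choice of $\ell$,
$$(n+2)^{2t}\le r^{\ell/2}.$$
Since $q\le r$ and $\ell\ge r^4$, we have $2A\le\ell^2$ and $r^2\log\ell\le\ell$. As $\log r\ge16$, this gives
$$(2A)^{2r^2}\le2^{4r^2\log\ell}\le2^{4\ell}\le r^{\ell/2}.$$
Hence the numbers of terms and statements are both at most $N=r^{2\ell}$. We also have $m,n\le N$, and $\Phi$ is computable in time $N^{O(1)}$. Moreover,
$$N\le r^{2r^4+2}(n+2)^{8t}\le2^{r^5}(n+2)^{8t}.$$

*Error probability.* By (3), we have $q\ge t\,2^{t/2}\ge256\,c\,\rho^{-3}\log r$. It follows that $b\ge\rho q/16$ and
$$\rho^2b\ \ge\ 16\,c\log r .\tag{6}$$
In particular, $m\ge1/\rho$.

Let $\mathbb E_Q[yf(x)]\ge\rho$. Then $f$ errs on an example with probability at most $\frac12-\frac\rho2$. By Hoeffding's bound and (6), the inequality $e(B)\le(\frac12-\frac\rho4)m$ fails with probability at most
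$$e^{-\rho^2m/8}\le e^{-2c\ell\log r}=e^{-c\log N}\le N^{-1.4c}\le N^{-c}/100 .$$
If the inequality holds, then also $e(-B)=m-e(B)>m/2$. Lemma 4.3 now yields $F(\Phi(B))=+1$ and $F(\Phi(-B))=-1$. □

### 4.3 Agnostic Learning

**Proof of Theorem 4.1.** Let $\rho=\varepsilon/(2\Lambda)$, and run `Boost` with the encoding of Proposition 4.4. By its Fourier expansion, every $f\in\mathcal L_d^n(\Lambda)$ is a nonnegative combination of members of $\mathrm{PAR}_d^n$ with total weight at most $\Lambda$. Proposition 3.3 (b) shows that $\operatorname{sgn}\phi$ has excess error at most $\varepsilon$. The running time $N^{O(c)}$ is bounded by (4). □

Since Theorem 4.1 holds under every distribution, we may apply it after adding new attributes. We say that a $d$-junta $f$ has *$\varepsilon$-degree* at most $\Delta$ if, for every distribution on inputs, some GF(2)-polynomial of degree at most $\Delta$ in the relevant variables agrees with $f$ with probability at least $1-\varepsilon$. Here a bit $v$ is identified with $(-1)^v$. We use two known bounds.

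- A circuit of depth $j$ with $S$ gates (NOT and unbounded fan-in AND, OR, XOR) has $\varepsilon$-degree at most $\lceil\log(S/\varepsilon)\rceil^j$ (Razborov [25]).
- A symmetric function of $d$ variables has $\varepsilon$-degree $O(\sqrt{d\log(1/\varepsilon)})$ (Alman and Williams [3]).

**Corollary 4.5** *Assume that DNF is PAC-learnable in polynomial time. Fix $\varepsilon>0$, and let $d$ be sufficiently large. Then the following classes are agnostically learnable with excess error $\varepsilon$.*

*(a) $\mathrm{PAR}_d^n$, in time $C(d)\cdot n^{O(\log\log d)}$ with $C(d)=2^{d^{O(\log\log d)}}$.*

*(b) $\mathrm{PAR}_d^n$, in time $n^{d^{1-\Omega(1/\log\log d)}}$ without any further factor.*

*(c) The $d$-juntas of $(\varepsilon/2)$-degree at most $\Delta$, where $1\le\Delta\le d$, in time $C'(d)\cdot n^{O(\Delta\log(\Delta\log d))}$ for some function $C'$. The exponent is $\mathrm{polylog}\,d$ for constant-depth circuits of size $\mathrm{poly}(d)$ with parity gates, and it is $O(\sqrt d\log d)$ for symmetric juntas.*

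**Proof.** Part (a) is Theorem 4.1 with $\Lambda=1$.

For (b), let $t=t(c,d,\varepsilon/2)$ and $k=\lfloor d^{1/(10t)}\rfloor-1$. Use all parities of at most $\lceil d/k\rceil$ variables as attributes. There are at most $(n+1)^{\lceil d/k\rceil}$ of them, and every member of $\mathrm{PAR}_d^n$ becomes a signed parity of at most $k$ attributes. We have $t(c,k,\varepsilon/2)\le t$ and $(k+1)^{5t}\le\sqrt d$. Thus (4) is at most $n^{O(td/k+\sqrt d)}$, and $k=d^{\Omega(1/\log\log d)}$ gives the claim.

For (c), use all products of at most $\Delta$ variables as attributes. There are at most $(n+1)^\Delta$ of them. Under $Q$, every concept in the class is within distance $\varepsilon/2$ of a parity of at most $(d+1)^\Delta$ of these attributes. Apply Theorem 4.1 with excess error $\varepsilon/2$. □

For $d=n$, part (b) gives time $2^{n^{1-\Omega(1/\log\log n)}}$. This should be compared with the bound $2^{O(n/\log n)}$ of Blum, Kalai, and Wasserman [10] for classification noise.

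### 4.4 Two-Phase Learning under Attribute and Classification Noise

For uniform examples, the function $\phi$ reveals the relevant variables. We can then finish with the second phase of [6]. The role of the low-level coefficients in [6] is taken by the large ones.

**Definition 4.6** A concept $f$ is *$\tau$-heavy* if for every relevant variable $x_i$ there is a set $I$ with $i\in I$ and $|\hat f(I)|\ge\tau$.

Parities are $1$-heavy. We need the algorithm of Goldreich and Levin [18] and Kushilevitz and Mansour [23]. Given a circuit for $\phi:\{0,1\}^n\to[-1,1]$ and a threshold $\lambda>0$, it outputs, with probability at least $1-\delta$, a list that contains all $I$ with $|\hat\phi(I)|\ge\lambda$. Its running time is polynomial in $n$, $1/\lambda$, $\log(1/\delta)$, and the circuit size.

**Theorem 4.7** *Let $\tau,\alpha,\gamma_b\in(0,1]$ be given, and let $f$ be a $\tau$-heavy $d$-junta. Let $P$ be an attribute noise distribution with $|1-2p_I|\ge\alpha$ for all $|I|\le d$, and let $|1-2\eta|\ge\gamma_b$. Put $t=t(c,d,\tau\alpha\gamma_b/4)$, and assume that there is a $(w,c)$-DNF learner with $w\ge2(d+1)^{2t}$.*

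*Then the relevant variables of $f$ can be found from $EX_{P,\eta}(f)$ in time (4) with probability at least $1-\delta$. If $f$ is known to be of the form $\chi_I$, or if $\eta$ and the numbers $p_I$ are known, then $f$ is exactly learnable within the same bound.*

**Proof.** Let $\rho=\tau\alpha\gamma_b/4$, and let $a_I$ denote the correlation in (1). Each of the following four steps is run with failure probability $\delta/4$.

First run `Boost` with the encoding of Proposition 4.4. The noisy attribute vectors are uniform and $\mathrm{PAR}_d^n$ is closed under negation. Hence Proposition 3.3 (a) gives $|a_I-\hat\phi(I)|<2\rho$ for all $|I|\le d$.

Next compute a list containing all $I$ with $|\hat\phi(I)|\ge2\rho$. If $|\hat f(I)|\ge\tau$, then $|I|\le d$ and $|a_I|\ge4\rho$, so $I$ is on the list.

Then estimate $a_I$ to within $\rho$ for all listed sets, and keep those whose estimate has absolute value at least $2\rho$. Every $I$ with $|\hat f(I)|\ge\tau$ is kept. Every kept set has $a_I\ne0$, hence $\hat f(I)\ne0$ by (1). The union $T$ of the kept sets is therefore exactly the set of relevant indices. If $f$ is of the form $\chi_I$, then $f=\chi_T$.

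Finally, if the noise parameters are known, use (1) to estimate $\hat f(I)$ to within $2^{-d-1}$ for all $I\subseteq T$. The estimated Fourier expansion differs from $f$ by at most $1/2$ at every point, so its sign is $f$. This step takes time $\mathrm{poly}(n,2^d,1/\rho)$, which is within (4). □

For product noise with rates at most $p\le1/4$, we may take $\alpha=(1-2p)^d\ge2^{-4pd}$. Given a polynomial-time DNF learner and fixed $\tau$ and $\gamma_b$, the exponent of $n$ is then $O(pd+\log\log d)$.

### 4.5 Lower Bounds for DNF

Fix $\eta\in(0,1/2)$. Let $\kappa(d)$ be the infimum of all $a$ such that the concepts $\chi_I$ with $|I|\le d$ are exactly learnable, with confidence $0.9$ and in time $O_d(n^a)$, from uniform examples with classification noise $\eta$.

**Corollary 4.8** *(a) If $\kappa(d)$ is not $O(\log\log d)$, then $\mathrm{DNF}_w^N$ is not PAC-learnable in time $C(w)\cdot N^{O(1)}$ for any function $C$. In particular, DNF is not PAC-learnable in polynomial time.*

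*(b) If $\kappa(d)\ge d^{\lambda}$ for some $\lambda\in(0,1]$ and all large $d$, then for large $w$, every $(w,c)$-DNF learner has $c\ge2^{\Omega(\sqrt{\log w})}$.*

**Proof.** Apply Theorem 4.7 with $\tau=\alpha=1$ and $\gamma_b=1-2\eta$. It shows that a $(w,c)$-DNF learner with $w\ge2(d+1)^{2t}$ implies $\kappa(d)=O(ct)$, where $t=O(\log c+\log\log d)$ for $d\ge4$. This proves (a).

For (b), take a $(w,c)$-DNF learner and let $d=\lceil(Mc)^{2/\lambda}\rceil$ with a large constant $M$. Then $t=O(\log d)$, and the bound $O(ct)$ is smaller than $d^\lambda$. The condition on the width must therefore fail, so $w<2(d+1)^{2t}=2^{O(\log^2(2c))}$. □

## 5 Monomials of Arbitrary Length

The certificates of Section 4 grow with the number of relevant variables. For monomials, that is, conjunctions of literals, this dependence can be avoided if the terms of the formula may be long.

**Theorem 5.1** *If there is an $(\infty,c)$-DNF learner, then for every $\varepsilon\in(0,1]$, the class of all monomials and clauses over $n$ variables is agnostically learnable with excess error $\varepsilon$ in time $n^{O(c^2/\varepsilon^2)}$.*

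Before we prove the theorem, we give the encoding. It is a variant of the depth-three circuits for approximate majority (Ajtai [2]), whose bottom layer we absorb into new variables. Let $\mathcal M^n$ consist of all functions $\pm\mu$, where $\mu:\{0,1\}^n\to\{0,1\}$ is a monomial. The empty monomial $\mu=1$ is included.

**Lemma 5.2** *$\mathcal M^n$ has an $(\infty,c)$-encoding with gap $\rho$ and size $n^{O(c/\rho^2)}$.*

**Proof.** Let $b=\lceil16c/\rho^2\rceil$, let $\ell$ be the least odd integer with $\ell\ge b\log(2n+3)$, and let $N=4^\ell$. A block consists of $\ell$ chunks of $b$ examples, so $1/\rho\le m=\ell b\le N$.

View each example as a string of $n+1$ bits. For every chunk, $\Phi$ lists the values of all clauses that contain at most one literal from each example of the chunk. These are at most $\ell(2n+3)^b\le N$ bits, which we pad to length $N$.

Suppose that $\mathbb E_Q[y\sigma\mu(x)]\ge\rho$ for a sign $\sigma$ and a monomial $\mu$. Call an example a *hit* if $y=\sigma$ and $\mu(x)=1$. Being a hit is a conjunction of literals of the example. Let $a_+$ and $a_-$ be the probabilities that a fixed position is a hit in $B$ and in $-B$, respectively. Then
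$$a_+-a_-=\mathbb E_Q[y\sigma\mu(x)]\ge\rho .$$

Say that a chunk *passes* if it contains at least $j=\lceil b(a_++a_-)/2\rceil$ hits. Equivalently, every set of $b-j+1$ of its examples contains a hit. By distributivity, this condition is a conjunction of clauses listed by $\Phi$. Hence "more than half of the chunks pass" is expressed by a monotone DNF $F$ with at most $2^\ell$ terms.

By Hoeffding's bound, a chunk of $B$ fails with probability at most $e^{-\rho^2b/2}\le e^{-8c}$. The same bound holds for the probability that a chunk of $-B$ passes. Since the chunks are independent, $F$ is wrong on $B$ or on $-B$ with probability at most
$$2\cdot2^\ell e^{-4c\ell}\ \le\ 2\,(8/e^4)^{c\ell}\,N^{-c}\ \le\ N^{-c}/100 .\qquad\square$$

**Proof of Theorem 5.1.** As a concept, a monomial or a clause has the form $\pm(2\mu-1)$. This is a nonnegative combination of members of $\mathcal M^n$ with total weight $3$. Apply Proposition 3.3 (b) to the encoding of Lemma 5.2 with $\rho=\varepsilon/6$. □

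## 6 Conclusion

We have shown that a polynomial-time, distribution-free DNF learner for noise-free data would also cope with arbitrary label noise for sparse parities and for monomials. For constant excess error, it would lower the exponent for $d$-parities from linear to $O(\log\log d)$ and make monomials learnable in polynomial time. Thus the "parity part" that resisted noise in [6] reduces to a noise-free problem.

The question of [6] for the class of *all* juntas is not settled by this. The assumed learner handles DNF formulas, which are more general than juntas. Also, the Fourier coefficients of a general $d$-junta can all be as small as $2^{-d/2}$, in which case our exponent is linear in $d$. Constant-rate attribute noise has the same effect on parities. Moreover, our algorithms use a number of examples that is polynomial in $n$, whereas those of [6] need only polylogarithmically many.

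Two further questions remain. The term $\log\log d$ pays for the $O(t\log d)$ bits of a carry, and we do not know whether it can be removed. Finally, if the running time in Theorem 5.1 could be made polynomial in $n$ and $1/\varepsilon$, then by [21], noise-free learning of DNF and agnostic learning of monomials would be equivalent.
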